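# Doubly symmetric distributions and a sharp criterion for total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density on the positive half-line is doubly symmetric if it is both log-symmetric and R-symmetric. We determine which integer moments $m_n$ such a density can have. The even moments are lognormal, but the odd ones carry a common factor whose exact range is given by theta functions. Hence, contrary to a published statement, double symmetry does not imply moment equivalence to the lognormal. The ratios $m_{n-1}m_{n+1}/m_n^2$ alternate between two values, and the possible pairs of values solve a more general problem. For $1<a\le b<\infty$, the pair $(a,b)$ is a limit of such pairs if and only if every positive sequence with ratios in $[a,b]$ is a Stieltjes moment sequence, and if and only if every matrix with positive entries and local odds ratios in $[a,b]$ is totally positive. This gives the sharp two-sided form of the Katkova–Vishnyakova criterion, in which the constant 4 is replaced by an explicit infinite product.

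**AMS 2020 subject classifications:** Primary 62E10, 15B48; secondary 44A60, 60E05.

**Keywords and phrases:** double symmetry, local odds ratio, lognormal distribution, moment problem, theta function, total positivity.

## 1. Introduction

Let $Y$ be a positive random variable with density $f$. Its distribution is log-symmetric about $\delta>0$ if

$$y^2f(\delta y)=f(\delta/y),\qquad y>0, \tag{1}$$

and R-symmetric about $\theta>0$, in the sense of Mudholkar and Wang [12], if

$$f(\theta y)=f(\theta/y),\qquad y>0. \tag{2}$$

The first centre is the median, and the second is a mode when $f$ is unimodal. Jones and Arnold [8] described all densities satisfying both conditions and named them *doubly symmetric* (DS). The lognormal is the basic example.

Which moments $m_n=E(Y^n)$ can a DS distribution have? In particular, how far can its mean move once $\delta$ and $\theta$ are fixed? The question seems not to have been raised, perhaps because [8] states that every DS distribution is moment-equivalent to a lognormal. That is true only of the even moments. The recursion (19) of [8], which rests on the periodicity studied by Pakes [14], links moments whose orders differ by two, and so it does not fix the mean. (The description of DS densities in [8] is unaffected.) We find the exact range of the mean, and with it all possible sequences of integer moments. The ratios

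$$r_n=\frac{m_{n-1}m_{n+1}}{m_n^2}, \tag{3}$$

which are constant for the lognormal, alternate between two values for a DS distribution.

Our main result is that these alternating sequences are extremal in a much larger class. Call a matrix *totally positive* (TP) if all its minors are strictly positive. The *local odds ratios* of a matrix $M$ with positive entries are

$$\rho_{pq}(M)=\frac{M_{pq}\,M_{p+1,q+1}}{M_{p,q+1}\,M_{p+1,q}}. \tag{4}$$

Craven and Csordas [5] proved that $M$ is TP if all these ratios are at least a constant close to $4.08$. Bisgaard and Sasvári [3] proved that a positive sequence is a Hamburger moment sequence if all the ratios (3) are at least a constant close to $4.06$. Katkova and Vishnyakova [10] reduced both constants to 4, and showed that no smaller lower bound suffices by itself. On the other hand, the lognormal shows that *constant* ratios need only exceed 1.

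We find exactly what lies between these two cases. For $1<a\le b<\infty$, confining the ratios (4) to $[a,b]$ forces total positivity for matrices of every size if and only if

$$a\ \ge\ 4\prod_{l=1}^{\infty}\left\{\frac{1+(ab)^{-2l}}{1+(ab)^{1-2l}}\right\}^{4}. \tag{5}$$

The same condition decides whether confining the ratios (3) to $[a,b]$ forces a positive sequence to be a Stieltjes moment sequence, that is, the moment sequence of a measure on $[0,\infty)$. Moreover, (5) says precisely that $(a,b)$ is a limit of pairs $(r_1,r_2)$ of DS distributions. For example, $[3.2,5]$ satisfies (5).

The closest earlier work appears to be the following. Hankel matrices with alternating ratios, one of them tending to infinity, were used in [10] to show that 4 is sharp. Nguyen and Vishnyakova [13] gave a sufficient two-sided condition for a related problem: a polynomial of degree at least 4 with positive coefficients $w_n$ has only real zeros if all the ratios $w_n^2/(w_{n-1}w_{n+1})$ lie in $[a,8/\{a(4-a)\}]$, where $1+\sqrt5\le a<4$. Finally, our main tool, Theorem 2, strengthens a theorem of Garloff [7] by replacing bounds on entries with bounds on odds ratios.

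The main results are proved in Section 2. Section 3 gives numerical examples, the range of the mean for unimodal DS densities, and the sharp criterion for minors of bounded order. Section 4 concerns moment indeterminacy.

## 2. Main results

### 2.1. Moments of DS distributions

Put $k=\delta/\theta$, which exceeds 1 for every DS density [8]. Let $g(t)=\delta k^tf(\delta k^t)\log k$ be the density of $\log(Y/\delta)/\log k$, and write

$$g(t)=k^{-t^2/2}h(t).$$

Condition (1) says that $g$, and hence $h$, is even. Condition (2) says that $k^{-t}g(t)=k^{t+2}g(-t-2)$, that is, $h(t)=h(-t-2)$. So $f$ is DS exactly when $h$ is even and has period 2. This is the characterisation of [8] on a logarithmic scale. After normalisation, any nonnegative $h$ on $[0,1]$ with finite positive integral can occur.

Define the even, 2-periodic function

$$G(t)=\sum_{j=-\infty}^{\infty}k^{-(t+2j)^2/2}.$$

We use Jacobi's triple product ([18], Chapter 21),

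$$\sum_{j=-\infty}^\infty \tau^{j^2}z^j=\prod_{l=1}^\infty(1-\tau^{2l})(1+\tau^{2l-1}z)(1+\tau^{2l-1}/z),\qquad 0<\tau<1,$$

in two ways. First, Poisson summation and the choice $\tau=\exp\{-\pi^2/(2\log k)\}$ give

$$G(t)\propto\sum_{j=-\infty}^\infty \tau^{j^2}\cos(\pi jt)\propto\prod_{l=1}^\infty\left(1+2\tau^{2l-1}\cos\pi t+\tau^{4l-2}\right). \tag{6}$$

Thus $G$ is strictly decreasing on $[0,1]$. Second, the choices $\tau=k^{-2}$ and $z=1,\,k^{-2}$ give

$$C(k)\equiv\frac{G(0)}{G(1)}=\frac{\sqrt k}{2}\prod_{l=1}^\infty\left(\frac{1+k^{2-4l}}{1+k^{-4l}}\right)^2. \tag{7}$$

The function $C$ is continuous, and $C(k)>1$ by (6). For $c>0$ and integer $n$, write

$$\mu_n=c_n\,k^{n^2/2},\qquad c_n=\begin{cases}1,& n\text{ even},\\ c,& n\text{ odd}.\end{cases} \tag{8}$$

**Theorem 1.** *Fix $\delta>\theta>0$. Every DS density with these centres has $E(Y^n)=\delta^n\mu_n$ for all integers $n$, for some $c$. The values of $c$ that occur are exactly those with*

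$$1/C(k)<c<C(k).$$

*Proof.* Completing the square and using the periodicity of $h$, we get

$$E\{(Y/\delta)^n\}=k^{n^2/2}\int_{-\infty}^{\infty}h(t)k^{-(t-n)^2/2}\,dt=k^{n^2/2}\int_{-1}^1h(t)G(t-n)\,dt.$$

The last integral depends only on the parity of $n$, and equals 1 at $n=0$. This gives (8) with

$$c=\frac{\int_0^1R(t)\,h(t)G(t)\,dt}{\int_0^1h(t)G(t)\,dt},\qquad R(t)=\frac{G(1-t)}{G(t)}. \tag{9}$$

By (6), $R$ increases strictly from $1/C(k)$ to $C(k)$ on $[0,1]$, so $c$ lies strictly between these values. They are approached by concentrating $h$ near 0 or near 1. Mixtures then give every intermediate value. □

*Remarks.* The even moments determine the parameters of a lognormal, so a DS distribution is moment-equivalent to a lognormal if and only if $c=1$.

The endpoints belong to discrete distributions of the type considered by Chihara [4] and Leipnik [11]. Let $P(Y=k^j)\propto k^{-j^2/2}$, where $j$ runs over either the even or the odd integers. Completing the square shows that the moments are (8), with $c=1/C(k)$ in the first case and $c=C(k)$ in the second. By mixing these two laws, we see that for every $c$ in the *closed* interval, (8) is the moment sequence of a distribution on $(0,\infty)$ with infinite support.

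### 2.2. Interpolation of odds ratios

Call a submatrix or minor *contiguous* if it uses consecutive rows and consecutive columns. We need two classical facts, both of which can be found in Karlin [9].

*Fekete's criterion* says that if all contiguous minors of order at most $s$ are positive, then all minors of order at most $s$ are positive.

The *Desnanot–Jacobi identity*, a case of Sylvester's identity, says that for a square matrix $X$ of order $s+1\ge2$,

$$\det X\cdot X_{\rm o}=X_{\rm NW}X_{\rm SE}-X_{\rm NE}X_{\rm SW}. \tag{10}$$

Here the factors on the right are the four contiguous minors of order $s$, and $X_{\rm o}$ is the central minor of order $s-1$, taken to be 1 if $s=1$.

The following lemma belongs to a family of alternating inequalities that goes back to Gantmacher and Krein; see Fallat and Vishwakarma [6]. Its weak form can also be extracted from the nonnegativity of Temperley–Lieb immanants [15]. We give a direct proof, using the row differencing of Whitney [17].

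**Lemma 1.** *Let $X$ be a singular $n\times n$ matrix, $n\ge2$, whose minors of order less than $n$ are all positive. Let $u,v$ be nonzero vectors with $u^TX=0$ and $Xv=0$. Then, for $1\le p,q<n$:*

*(a) $y_{iq}\equiv\sum_{j\le q}X_{ij}v_j$ has the sign of $v_q$, for every $i$;*

*(b) $S_{pq}\equiv\sum_{i\le p}\sum_{j\le q}u_iX_{ij}v_j$ has the sign of $u_pv_q$.*

*Proof.* By Cramer's rule, the entries of $u$ are nonzero and alternate in sign, and so do those of $v$. We use induction on $n$. For $n=2$ each sum has a single term, so suppose $n\ge3$.

Dividing row $i$ by $X_{i1}$ and multiplying $u_i$ by $X_{i1}$ affects neither assertion. We may therefore assume that the first column consists of ones. Put

$$X'_{ij}=X_{i+1,j}-X_{ij},\qquad 1\le i\le n-1,\quad 2\le j\le n.$$

The minor of $X'$ on rows $i,\dots,i+s-1$ and columns $J$ equals the minor of $X$ on rows $i,\dots,i+s$ and columns $\{1\}\cup J$. By Fekete's criterion, $X'$ satisfies the hypothesis of the lemma with $n-1$ in place of $n$.

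A right null vector of $X'$ is $(v_2,\dots,v_n)$. Put $U_i=u_1+\dots+u_i$. The first column of $X$ gives $U_n=0$, so summation by parts shows that $(U_1,\dots,U_{n-1})$ is a left null vector of $X'$. Its entries alternate and $U_1=u_1$. Hence $U_p$ has the sign of $u_p$ for $p<n$.

In terms of the matrix before rescaling, we have shown that $\sum_{i\le p}u_iX_{i1}$ has the sign of $u_p$. The same argument applied to $X^T$ proves (a) for $i=1$. Next,

$$y_{i+1,q}-y_{iq}=\sum_{2\le j\le q}X'_{ij}v_j$$

vanishes if $q=1$, and otherwise has the sign of $v_q$, by (a) for $X'$. This proves (a) for every $i$.

Finally, summation by parts gives

$$S_{pq}=U_p\,y_{pq}-\sum_{i\le p-1}\ \sum_{2\le j\le q}U_iX'_{ij}v_j.$$

The first term has the sign of $u_pv_q$. The double sum is empty if $p=1$ or $q=1$. Otherwise, by (b) for $X'$, it has the sign of $U_{p-1}v_q$, which is opposite to that of $u_pv_q$. This proves (b). □

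**Theorem 2.** *Let $A$ and $B$ be TP matrices of the same size. Let $M$ be a matrix of that size, with positive entries, such that*

$$(-1)^{p+q}\rho_{pq}(A)\le(-1)^{p+q}\rho_{pq}(M)\le(-1)^{p+q}\rho_{pq}(B)\qquad\text{for all }p,q. \tag{11}$$

*Then $M$ is TP.*

*Proof.* Contiguous submatrices inherit (11), possibly with $A$ and $B$ interchanged. By Fekete's criterion, it is therefore enough to prove that $\det M>0$ when the matrices are $n\times n$. We use induction on $n$. The cases $n\le2$ are immediate, so let $n\ge3$.

Positive rescaling of rows and columns changes neither the odds ratios nor the signs of minors. We may thus assume that all matrices have ones in the first row and column. Such a matrix is determined by its odds ratios, since its $(i,j)$ entry is

$$\prod_{p<i,\ q<j}\rho_{pq}. \tag{12}$$

Denote this matrix by $M(\rho,z)$, where $z=\rho_{n-1,n-1}$ and $\rho$ lists the other odds ratios. Only the $(n,n)$ entry involves $z$. Let $\mathcal B$ be the box of values of $\rho$ permitted by (11).

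For $\rho\in\mathcal B$, the induction hypothesis shows that every contiguous minor avoiding the $(n,n)$ entry is positive, whatever the real number $z$. In particular,

$$\det M(\rho,z)=\lambda(\rho)\{z-\zeta(\rho)\}, \tag{13}$$

where $\lambda>0$ on $\mathcal B$, and $\lambda$ and $\zeta$ are smooth near $\mathcal B$. We show that $\zeta$ is monotone in each coordinate.

Fix $\rho\in\mathcal B$ and consider the singular matrix $X=M(\rho,\zeta(\rho))$. Let $\Delta_s$ be its minor on the last $s$ rows and columns. Apply (10) to the bottom right block of order $s+1$, where $1\le s<n$. Apart from $\Delta_s$ and $\Delta_{s+1}$, all the minors in (10) avoid the $(n,n)$ entry and so are positive. Hence $\Delta_{s+1}\ge0$ implies $\Delta_s>0$. Since $\Delta_n=0$, we get $\Delta_{n-1},\dots,\Delta_1>0$. By Fekete's criterion, Lemma 1 applies to $X$.

As $X$ has rank $n-1$, its $(i,j)$ cofactor is $u_iv_j$ for suitable null vectors $u$ and $v$. In particular, $u_pv_q$ has sign $(-1)^{p+q}$. By (12), at the point $(\rho,\zeta(\rho))$,

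$$\rho_{pq}\frac{\partial\det M(\rho,z)}{\partial\rho_{pq}}=\sum_{i>p}\sum_{j>q}u_iX_{ij}v_j=S_{pq}.$$

The last equality holds because all row and column sums of $(u_iX_{ij}v_j)$ vanish. By (13), the left-hand side equals $-\rho_{pq}\lambda\,\partial\zeta/\partial\rho_{pq}$. Lemma 1(b) now shows that, throughout $\mathcal B$, the function $\zeta$ decreases in $\rho_{pq}$ when $p+q$ is even and increases when $p+q$ is odd.

The maximum of $\zeta$ over $\mathcal B$ is therefore attained at the odds ratios of $A$. Using $\det A>0$ and then (11), we obtain

$$\zeta(\rho(M))\le\zeta(\rho(A))<\rho_{n-1,n-1}(A)\le\rho_{n-1,n-1}(M).$$

So $\det M>0$, by (13). □

*Remark.* Garloff [7] reached the same conclusion assuming that

$$(-1)^{i+j}A_{ij}\le(-1)^{i+j}M_{ij}\le(-1)^{i+j}B_{ij}\qquad\text{for all }i,j.$$

This implies (11), but is more restrictive even after rescaling rows and columns. Under it, the equality $\rho_{pq}(M)=\rho_{pq}(A)$ forces four entries to agree, so $M$ cannot differ from $A$ in a single interior odds ratio. In what follows, the odds ratios must be free to vary independently.

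### 2.3. The extremal property of DS distributions

The sequence (8) has $r_n=k/c^2$ for odd $n$ and $r_n=kc^2$ for even $n$. Given $1<a\le b<\infty$, we make these two values equal to $a$ and $b$ by setting

$$k=\sqrt{ab},\qquad c=(b/a)^{1/4}\ge1. \tag{14}$$

Consider the $N\times N$ Hankel matrices

$$A=(\mu_{i+j}),\qquad B=(\mu_{i+j+1}),\qquad 0\le i,j<N. \tag{15}$$

Their odds ratios form opposite checkerboards. When $p+q$ is even, $\rho_{pq}(A)=a$ and $\rho_{pq}(B)=b$, and when $p+q$ is odd the values are reversed. Every matrix with odds ratios in $[a,b]$ thus satisfies (11).

Because $c_n$ has period 2, these Hankel matrices are also rescaled Toeplitz matrices:

$$\mu_{l+i+j}=d_i\,d_j\,c_{l+i-j}\,k^{-(i-j)^2/2},\qquad d_i=k^{(l+2i)^2/4}. \tag{16}$$

For $c=1$, this is the classical link between lognormal moments and theta functions on the circle; compare Szegő [16].

**Theorem 3.** *Let $1<a\le b<\infty$. The following are equivalent.*

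*(i) The pair $(a,b)$ lies in the closure of the set of pairs $(r_1,r_2)$ of DS densities.*

*(ii) Inequality (5) holds.*

*(iii) Every matrix, of any size, with positive entries and all local odds ratios in $[a,b]$ is TP.*

*(iv) Every positive sequence $(m_n)_{n\ge0}$ with $a\le r_n\le b$ for all $n\ge1$ is a Stieltjes moment sequence.*

*Proof.* Define $k$ and $c$ by (14). By Theorem 1 and the continuity of $C$, statement (i) is equivalent to $c\le C(k)$. Since $a=k/c^2$, this says that $a\ge k/C(k)^2$, which is (5) by (7). So (i) and (ii) are equivalent.

Assume (ii). By the remarks after Theorem 1, $(\mu_n)$ is the moment sequence of a distribution on $(0,\infty)$ with infinite support. Every matrix $(\mu_{l+i+j})_{0\le i,j<s}$ is therefore positive definite. By Fekete's criterion, the matrices (15) are TP for every $N$. Theorem 2, applied to their upper left submatrices of the required size, gives (iii).

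Assume (iii), and let $(m_n)$ be as in (iv). The odds ratios of the Hankel matrices $(m_{i+j})$ and $(m_{i+j+1})$ are among the $r_n$, so these matrices have positive determinants in every order. By Stieltjes's theorem [1], this makes $(m_n)$ a Stieltjes moment sequence. Thus (iv) holds.

Assume (iv). Then $(\mu_n)_{n\ge0}$ is a moment sequence, so $A$ is positive semidefinite. By (16), so is the Toeplitz matrix $(w_{i-j})$, where

$$w_n=c_nk^{-n^2/2}. \tag{17}$$

Hence

$$0\le\frac1N\sum_{i,j=0}^{N-1}(-1)^{i-j}w_{i-j}\ \longrightarrow\ \sum_{n=-\infty}^\infty(-1)^nw_n=G(0)-c\,G(1)$$

as $N\to\infty$. This gives $c\le C(k)$, which is (ii). □

*Remarks.* Every factor of the product in (5) is less than 1. So (5) holds for all $b$ when $a\ge4$, and we recover the constant of [10].

The proof also shows that (5) is already necessary for Hankel matrices, and for symmetric Toeplitz matrices. Thus (5) is also the exact condition under which every positive doubly infinite sequence with $a\le w_n^2/(w_{n-1}w_{n+1})\le b$ is a Pólya frequency sequence.

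## 3. Examples

### 3.1. Some sharp intervals

For given $k=\sqrt{ab}$, the largest interval allowed by Theorem 3 is $[k/C(k)^2,\ kC(k)^2]$. Some values follow, with the endpoints rounded inwards.

| $k$ | $C(k)$ | $[a,b]$ |
|---|---|---|
| 2 | 1.0032 | $[1.988,\ 2.012]$ |
| 3 | 1.0458 | $[2.743,\ 3.281]$ |
| 4 | 1.1207 | $[3.186,\ 5.023]$ |
| 9 | 1.5368 | $[3.811,\ 21.255]$ |

As $k\to\infty$, (7) gives $a\to4$ and $b\sim k^2/4$. At the other extreme, put $k=e^{\sigma^2}$, the moment ratio of a lognormal with log-variance $\sigma^2$. Then (6) gives

$$b/a-1=C(k)^4-1\sim16\exp\{-\pi^2/(2\sigma^2)\},\qquad\sigma\to0.$$

So the moment ratios of any lognormal can all be perturbed independently within a fixed tolerance, but that tolerance is exponentially small in $1/\sigma^2$.

### 3.2. Unimodal DS densities

Call a DS density unimodal if it is nonincreasing on $[\theta,\infty)$, and hence, by (2), nondecreasing on $(0,\theta]$. Consider the DS densities given by

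$$h_\alpha(t)\propto k^{t^2/2+(2\alpha-1)t},\qquad 0\le t\le1,\quad 0\le\alpha\le1. \tag{18}$$

For these, $f(\delta k^t)\propto k^{-t+(2\alpha-1)|t|}$ is nonincreasing on $[-1,1]$. Since $f(\delta k^{t+2})=k^{-2t-4}f(\delta k^t)$, they are unimodal. They have $f(y)\propto y^{-2\alpha}$ on $[\theta,\delta]$, and so form the piecewise power family (17) of [8] together with its two endpoints. This family accounts for all unimodal DS moment sequences. Write $c(\alpha)$ for its value of (9).

**Proposition 1.** *Fix $k>1$. The function $c(\alpha)$ is continuous and strictly increasing, and $c(1/4)=1$. The values of $c$ taken by unimodal DS densities with this $k$ form the interval $[c(0),c(1)]$.*

*Proof.* In (9), $c$ is an average of the strictly increasing function $R$. By Chebyshev's covariance inequality, multiplying $h$ by a nonnegative nondecreasing function on $[0,1]$ cannot decrease $c$, and multiplying by a nonincreasing one cannot increase it. The change is strict if the multiplier is strictly monotone. Hence $c(\alpha)$, which is clearly continuous, is strictly increasing. Also, $h_{1/4}(t)=h_{1/4}(1-t)$, so the two integrals in (9) agree when $\alpha=1/4$.

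For any unimodal DS density and $0\le t\le1$, the ratio $h(t)/h_0(t)\propto f(\delta k^{-t})$ is nondecreasing, while $h(t)/h_1(t)\propto f(\delta k^t)$ is nonincreasing. Therefore $c(0)\le c\le c(1)$. The family (18) attains every value in this interval. □

Thus only one member of (18) is moment-equivalent to the lognormal. The density plotted in Figures 1 and 2 of [8] is the member with $\alpha=1/2$ (it is labelled $\alpha=0$ there). Integrating it piece by piece gives

$$c(1/2)=\frac{2\sqrt k\,\sum_{j=-\infty}^\infty k^{-2j^2}/(1-4j^2)}{2\log k+\sum_{j=1}^\infty j^{-1}k^{-2j^2}(k^{2j}-k^{-2j})}.$$

This is about $1.0017$ at $k=2.5$, the largest value plotted. It is about $1.12$ at $k=10$ and $1.96$ at $k=100$.

### 3.3. Minors of bounded order

Wider intervals are possible if only minors up to a given order are required to be positive. With $k$ and $c$ as in (14), define

$$x_0=1,\qquad x_1=c,\qquad x_{s+1}x_{s-1}=\frac{k^sx_s^2-1}{k^s-x_s^2}, \tag{19}$$

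continuing for as long as $k^{-s}<x_s^2<k^s$.

**Proposition 2.** *Let $1<a\le b<\infty$ and $n\ge2$. All minors of order at most $n$ are positive, in every matrix with positive entries and local odds ratios in $[a,b]$, if and only if*

$$k^{-s}<x_s^2<k^s,\qquad s=1,\dots,n-1.$$

*Proof.* Let $D_s$ and $E_s$ be the determinants of order $s$ with entries $c_{i-j}k^{-(i-j)^2/2}$ and $c_{i-j+1}k^{-(i-j)^2/2}$ respectively, and put $D_0=E_0=1$. Take $N=n$ in (15). By (16), the contiguous minors of $A$ and $B$ are, up to positive factors, the numbers $D_s$ and $E_s$ with $s\le n$. Positivity of these numbers is thus necessary. It is also sufficient, by Theorem 2 and Fekete's criterion.

Since $(i-j+1)^2/2=(i-j)^2/2+i-j+1/2$, identity (10) gives

$$D_{s+1}D_{s-1}=D_s^2-k^{-s}E_s^2,\qquad E_{s+1}E_{s-1}=E_s^2-k^{-s}D_s^2.$$

Suppose that all the determinants up to order $s$ are positive. Dividing the second identity by the first at the earlier orders shows that $E_s/D_s=x_s$. Then $D_{s+1}$ and $E_{s+1}$ are both positive exactly when $k^{-s}<x_s^2<k^s$. Induction on $s$ completes the proof. □

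For $n=3$ the condition reduces to $a>2-1/b$.

For general $n$, fix $a$ and let $b\to\infty$. The matrix defining $E_n$, divided by $c$, tends to the identity. The matrix defining $D_n$ tends to the tridiagonal matrix with diagonal entries 1 and off-diagonal entries $a^{-1/2}$, whose least eigenvalue is $1-2a^{-1/2}\cos\{\pi/(n+1)\}$. So the condition holds for all large $b$ whenever $a>4\cos^2\{\pi/(n+1)\}$. This is the finite-order criterion of [10].

We note that (19), written in terms of $k^{-s}x_s^2$, is the $q$-Painlevé equation studied in [2]. The lognormal corresponds to the solution $x_s\equiv1$.

## 4. Further remarks

The lognormal is the standard example of a distribution that is not determined by its moments. This property persists throughout the region (5), including its boundary. The proof combines Theorem 2 with the classical device of lowering the zeroth moment.

**Theorem 4.** *Let $1<a\le b<\infty$ satisfy (5). Then every positive sequence $(m_n)_{n\ge0}$ with $a\le r_n\le b$ for all $n\ge1$ is the moment sequence of infinitely many measures on $[0,\infty)$.*

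*Proof.* With $w_n$ as in (17), put $W(\phi)=\sum_{n=-\infty}^\infty w_n\cos n\phi$. The Toeplitz matrices $(w_{j-l})$ are positive definite, so $W\ge0$. Since $W$ is analytic and not identically zero, $\log W$ is integrable. Put

$$\gamma=\exp\left\{\frac1{2\pi}\int_0^{2\pi}\log W(\phi)\,d\phi\right\}\in(0,1].$$

Let $P(x)=\sum_jz_jx^j$ be a real polynomial. Jensen's inequality and the subharmonicity of $\log|P|$ give Szegő's bound

$$\sum_{j,l}z_jz_lw_{j-l}=\frac1{2\pi}\int_0^{2\pi}|P(e^{i\phi})|^2W(\phi)\,d\phi\ \ge\ \gamma z_0^2.$$

Set $\epsilon=\gamma/2$. By (16), the matrix $A$ in (15) remains positive definite, for every $N$, when $\mu_0=1$ is replaced by $1-\epsilon$. Its contiguous minors that avoid $\mu_0$ are unchanged, so it remains TP. Its top left odds ratio becomes $(1-\epsilon)a$, and its other odds ratios are unchanged.

Apply Theorem 2 with this modified $A$ and the original $B$. It shows that the Hankel matrices of $((1-\epsilon)m_0,m_1,m_2,\dots)$ are TP, so this is a Stieltjes moment sequence. Adding mass $\epsilon m_0$ at the origin gives a measure with moments $(m_n)$ and an atom at 0.

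Next, put $m_{-1}=am_0^2/m_1$. By Theorem 3, $(m_{-1},m_0,m_1,\dots)$ is the moment sequence of a measure $\nu$ on $[0,\infty)$. Then $y\,\nu(dy)$ has moments $(m_n)_{n\ge0}$ and no atom at 0. The two measures are different, and their mixtures give infinitely many solutions. □

## References

[1] AKHIEZER, N.I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis.* Hafner, New York.

[2] BERSHTEIN, M.A. and SHCHECHKIN, A.I. (2017). $q$-deformed Painlevé $\tau$ function and $q$-deformed conformal blocks. *J. Phys. A* **50** 085202.

[3] BISGAARD, T.M. and SASVÁRI, Z. (1997). On the positive definiteness of certain functions. *Math. Nachr.* **186** 81–99.

[4] CHIHARA, T.S. (1970). A characterization and a class of distribution functions for the Stieltjes–Wigert polynomials. *Canad. Math. Bull.* **13** 529–532.

[5] CRAVEN, T. and CSORDAS, G. (1998). A sufficient condition for strict total positivity of a matrix. *Linear Multilinear Algebra* **45** 19–34.

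[6] FALLAT, S.M. and VISHWAKARMA, P.K. (2023). Inequalities for totally nonnegative matrices: Gantmacher–Krein, Karlin, and Laplace. arXiv:2305.16485.

[7] GARLOFF, J. (1982). Criteria for sign regularity of sets of matrices. *Linear Algebra Appl.* **44** 153–160.

[8] JONES, M.C. and ARNOLD, B.C. (2008). Distributions that are both log-symmetric and R-symmetric. *Electron. J. Statist.* **2** 1300–1308.

[9] KARLIN, S. (1968). *Total Positivity, Vol. I.* Stanford University Press, Stanford, CA.

[10] KATKOVA, O.M. and VISHNYAKOVA, A.M. (2006). On sufficient conditions for the total positivity and for the multiple positivity of matrices. *Linear Algebra Appl.* **416** 1083–1097.

[11] LEIPNIK, R. (1982). The lognormal distribution and strong non-uniqueness of the moment problem. *Theory Probab. Appl.* **26** 850–852.

[12] MUDHOLKAR, G.S. and WANG, H. (2007). IG-symmetry and R-symmetry: interrelations and applications to the inverse Gaussian theory. *J. Statist. Planning Inference* **137** 3655–3671.

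[13] NGUYEN, T.H. and VISHNYAKOVA, A. (2022). Hutchinson's intervals and entire functions from the Laguerre–Pólya class. arXiv preprint.

[14] PAKES, A.G. (1996). Length biasing and laws equivalent to the log-normal. *J. Math. Anal. Appl.* **197** 825–854.

[15] RHOADES, B. and SKANDERA, M. (2005). Temperley–Lieb immanants. *Ann. Comb.* **9** 451–494.

[16] SZEGŐ, G. (1926). Ein Beitrag zur Theorie der Thetafunktionen. *Sitzungsber. Preuss. Akad. Wiss. Phys.-Math. Kl.* 242–252.

[17] WHITNEY, A.M. (1952). A reduction theorem for totally positive matrices. *J. Analyse Math.* **2** 88–92.

[18] WHITTAKER, E.T. and WATSON, G.N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge University Press, Cambridge.
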